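# The Worst-Case Strength of Copositive and Semidefinite Approximations for Ternary Fractional Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the maximization of $x^\top Ax/\sum_i d_ix_i^2$ over nonzero $x\in\{-1,0,1\}^n$, where $A$ is symmetric with zero diagonal and entries of either sign, and $d>0$. We determine, up to a factor $n^{o(1)}$, the best worst-case ratio attainable by a semidefinite relaxation of order $\exp(n^{o(1)})$ whose feasible set does not depend on $A$. This class contains all levels up to $n^{o(1)}$ of the usual copositive approximation hierarchies. For equal weights the answer is $n^{1/4}$, and the doubly nonnegative relaxation already attains it. For worst-case weights the answer is $n^{1/3}$, attained after branching on the size of the denominator. The lower bounds need no complexity assumption, and the upper bounds come with randomized polynomial-time rounding algorithms.

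**Key words:** *copositive optimization, fractional quadratic optimization, ternary optimization, approximation hierarchies, semidefinite extension complexity*

**Mathematics Subject Classification:** *90C32, 90C22, 90C20, 90C11, 68W25*

## 1 Introduction

### 1.1 A short motivation

Given a symmetric $n\times n$ matrix $A\ne O$ with zero diagonal and weights $d_i>0$, consider the *ternary fractional quadratic problem (TFQP)*

$$\tau^*:=\max\left\{\frac{x^\top Ax}{\sum_i d_ix_i^2}:x\in\mathbb T^n\setminus\{o\}\right\},\qquad \mathbb T=\{-1,0,1\}.\tag{1.1}$$

It models density clustering with two camps and the option to abstain [1]. For nonnegative $A$ it is a densest subgraph problem, which is polynomially solvable [7]. The difficulty comes from entries of both signs, as in the search for polarized communities [3]. Exact methods are developed in [6].

Extending Burer's approach [4], Amaral and Bomze [1] gave a copositive relaxation of (1.1). They proposed to approximate it by hierarchies such as those of Parrilo [16] and Lasserre [11], and left open how significant the gain over basic semidefinite bounds is.

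The closest quantitative results are due to Bhaskara, Charikar, Manokaran and Vijayaraghavan [2], who treat equal weights under the name QP-Ratio. Up to logarithms, they showed that one particular semidefinite relaxation has a worst-case ratio between $n^{1/4}$ and $n^{1/3}$, and that the ratio is $n^{1/4}$ on bipartite instances. They also asked whether lift-and-project methods are useful for this problem.

We answer these questions in the worst case, for relaxations whose feasible set does not depend on $A$.

- For equal weights, the doubly nonnegative relaxation has ratio $O(n^{1/4}\sqrt{\log n})$. For arbitrary weights, a relaxation of polynomial order has ratio $O((n\log n)^{1/3})$. See Theorems 3.2 and 3.3.
- Every semidefinite relaxation of order $R$ has ratio at least $n^{1/4-o(1)}/\log^7(2R)$ for equal weights. For a suitable two-valued weight vector, the ratio is at least $n^{1/3-o(1)}/\log^7(2R)$. See Theorem 4.3.

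The lower bounds are the main result. They rest on two observations. First, a dense Gaussian vector with sparse covariance can be perturbed by a few random nonnegative jumps so that low-degree certificates accept it as a sparse nonnegative vector. Second, the sparse circuit which evaluates a tensor power of a Kashin embedding [9] supplies a covariance that genuinely sparse vectors cannot imitate. Such tensor powers were used for a different purpose by Indyk and Szarek [8].

The passage from low degree to arbitrary semidefinite programs follows the random restriction paradigm of Lee, Raghavendra and Steurer [12]. Exponential size bounds have recently been obtained by Kothari and Lin [10] and by Pelleriti [17]; see also [15]. We need a version for large alphabets that preserves the exponent of $n$. We include a short proof and claim no priority for this step.

### 1.2 Notation and preliminaries

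We write $[a:b]$ for a range of integers, $e$ for the all-ones vector and $e_i$ for the unit vectors. The symmetric and the positive-semidefinite (psd) matrices of order $n$ form the sets $\mathcal M_n$ and $\mathcal P_n$, and $A\bullet X=\operatorname{trace}(AX)$. For matrices, $\|\cdot\|$ is the spectral norm. We put $\|z\|_d=\sum_id_i|z_i|$. All constants hidden in $O(\cdot)$ are absolute.

A *semidefinite relaxation of order $R$* is a cone

$$\mathcal K=\pi(\mathcal P_R\cap\mathcal L)\subseteq\mathcal M_n,$$

with $\mathcal L$ a linear subspace and $\pi$ a linear map, which contains $xx^\top$ for all $x\in\mathbb T^n\setminus\{o\}$. It may depend on $d$, but not on $A$. Its bound and its worst-case ratio are

$$\tau_{\mathcal K}=\sup\{A\bullet X:X\in\mathcal K,\ (\operatorname{Diag}d)\bullet X=1\},\qquad \rho(\mathcal K,d)=\sup_A\frac{\tau_{\mathcal K}}{\tau^*}\ge1 .$$

Linear inequalities count as blocks of order one. Branching corresponds to a sum of cones, and the orders add. The relaxation studied in [2] is

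$$\mathcal K_0=\{X\in\mathcal P_n:|X_{ij}|\le X_{ii}\text{ for all }i,j\}.$$

The copositive bounds fit this definition. In [1, (3.9)] one writes $x=y-z$, with $y,z$ binary and $u+y+z=e$, and lifts to a completely positive matrix $Y$ of order $3n+2$. Apart from the normalization of the denominator, all constraints on $Y$ are homogeneous, and

$$X=Y_{yy}+Y_{zz}-Y_{yz}-Y_{zy}.$$

Level $r$ of Parrilo's or Lasserre's hierarchy thus gives a relaxation of order $n^{O(r+1)}$.

If $Y$ is doubly nonnegative, its columns indexed by $u_j,y_j,z_j$ add up to column $0$. Together with the binarity constraints $Y_{0y_i}=Y_{y_iy_i}$ and $Y_{0z_i}=Y_{z_iz_i}$, this gives $Y_{y_iz_i}=0$ and $|X_{ij}|\le Y_{0y_i}+Y_{0z_i}=X_{ii}$. So the doubly nonnegative relaxation is contained in $\mathcal K_0$.

Finally, let $\Omega=\Omega_1\times\dots\times\Omega_M$ be a finite product set, whose factors we call *slots*. A function on $\Omega$ has *degree* at most $t$ if it is a sum of functions of at most $t$ slots each.

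Under any product distribution, a function $F$ is an orthogonal sum of Efron–Stein components $F^I$, $I\subseteq[1:M]$; see [14, Section 8.3]. The component $F^I$ depends only on the slots in $I$ and has mean zero in each of them. Averaging over the slots outside $S$ retains exactly the components with $I\subseteq S$.

For $\nu:\Omega\to\mathbb R$ we put $\nu(F)=\sum_\omega\nu(\omega)F(\omega)$. We call $\nu$ *$t$-positive* if $\nu(q^2)\ge0$ for all $q$ of degree at most $t$.

## 2 Low-Degree Certificates and General Semidefinite Relaxations

We begin with two tools that are not specific to (1.1). The first produces a random vector which may violate given linear inequalities, although no low-degree certificate detects this.

Fix an integer $k\ge2$, a centred Gaussian vector $G$, and vectors $b_0,\dots,b_J$ in the same space. Let $\Gamma_1,\dots,\Gamma_J$ be gamma variables of shape $\alpha>0$ and scale one, independent of each other and of $G$. Put

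$$v=G+b_0+\sum_{j=1}^J\Gamma_jb_j.\tag{2.1}$$

Call a linear form $\ell$ *admissible* if $\ell(b_j)\ge0$ for all $j\in[0:J]$ and one of the following holds:

(i) $\mathbb E[\ell(G)G]=\sum_{j=1}^Jc_jb_j$, where $k^2|c_j|\le\alpha\,\ell(b_j)$ for all $j$;

(ii) $\ell(b_0)\ge3k^2\,(\mathbb E\,\ell(G)^2)^{1/2}$.

**Lemma 2.1.** *If $\ell_1,\dots,\ell_s$ are admissible and $q$ is a polynomial with $s+2\deg q\le k$, then*
$$\mathbb E[\ell_1(v)\cdots\ell_s(v)\,q(v)^2]\ge0.$$

*Proof.* We use induction on $s$. Suppose first that all forms satisfy (ii), which includes the case $s=0$. Condition on the gamma variables. Each $\ell_i(v)$ is then a nonnegative multiple of $1+\zeta_i$, where $\zeta_i$ is linear in $G$ with standard deviation at most $1/(3k^2)$.

By the Hermite three-term recurrence, multiplication by $\zeta_i$ changes the $L^2$ norm of a polynomial in $G$ of degree less than $k$ by a factor at most $2\sqrt k/(3k^2)\le2/(3k)$. Expanding the product and applying Cauchy–Schwarz, we get

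$$\mathbb E\Big[q^2\prod_i(1+\zeta_i)\Big]\ge\Big(2-\big(1+\tfrac2{3k}\big)^s\Big)\mathbb Eq^2\ge(2-\exp(2/3))\,\mathbb Eq^2\ge0.$$

Now suppose that $\ell_1$ satisfies (i), and put $F=\ell_2\cdots\ell_sq^2$. We use Gaussian integration by parts and the identity $\mathbb E[\Gamma\varphi(\Gamma)]=\alpha\int_0^\infty\mathbb E\,\varphi(\Gamma+\theta)\exp(-\theta)\,d\theta$. They yield

$$\mathbb E[\ell_1(v)F(v)]=\ell_1(b_0)\,\mathbb EF(v)+\sum_{j=1}^J\mathbb E\,\Lambda_j[\theta\mapsto F(v+\theta b_j)],\tag{2.2}$$

where

$$\Lambda_j[\varphi]=\alpha\,\ell_1(b_j)\int_0^\infty\varphi(\theta)\exp(-\theta)\,d\theta+c_j\varphi'(0).$$

We claim that $\Lambda_j[\theta^au^2]\ge0$ for all integers $a\ge0$ and all univariate polynomials $u$ of degree at most $p:=\deg q\le(k-1)/2$. For $a\ge2$ this is clear.

The Laguerre polynomials $L_l$ are orthonormal for the weight $\exp(-\theta)$, with $L_l(0)=1$ and $L_l'(0)=-l$. The polynomials $L^{(1)}_l$ are orthogonal for $\theta\exp(-\theta)$, with value at zero and squared norm both equal to $l+1$. Hence, by Cauchy–Schwarz,

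$$|(u^2)'(0)|\le2p(p+1)\int_0^\infty u^2\exp(-\theta)\,d\theta,$$
$$u(0)^2\le\tfrac{(p+1)(p+2)}2\int_0^\infty\theta u^2\exp(-\theta)\,d\theta .$$

Both constants are at most $k^2$, so (i) proves the claim for $a=0$ and $a=1$.

Thus $\Lambda_j[\theta^aq(v+\theta b_j)^2]$ is a psd quadratic form in the coefficients of $\theta\mapsto q(v+\theta b_j)$. It is therefore a sum of squares of polynomials in $v$ of degree at most $p$. Now expand each factor $\ell_i(v)+\theta\ell_i(b_j)$ of $F(v+\theta b_j)$. Since $\ell_i(b_j)\ge0$, the right-hand side of (2.2) becomes a nonnegative combination of expectations covered by the induction hypothesis. □

The second tool compares arbitrary psd-valued functions with low-degree squares. Let $t\ge1$, and regard $\Omega^{t+1}$ as consisting of $t+1$ copies of every slot. A *selection* $S$ picks one copy of each slot. For a function $Q$ on $\Omega^{t+1}$ and $\omega\in\Omega$, let $Q_S(\omega)$ be the average of $Q$ over all points whose selected copies equal $\omega$.

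**Lemma 2.2.** *Let $Q:\Omega^{t+1}\to\mathcal M_R$ satisfy $O\preceq Q\preceq I$. Then there are a selection $S$ and a finite sum $\Phi$ of squares of $\mathcal M_R$-valued functions on $\Omega$ of degree at most $t$ such that, for uniform $\omega$,*
$$\mathbb E\|Q_S(\omega)-\Phi(\omega)\|\le5R\,2^{-t/2}.$$

*Proof.* Let $S_0$ consist of all copies. Obtain $S_j$ from $S_{j-1}$ by deleting one uniformly random remaining copy of each slot, independently across slots. Then $S=S_t$ is a selection.

Write $\mathbb E[\,\cdot\mid S_j]$ for averaging over the values of all copies outside $S_j$, and define

$$Q^{(0)}=Q,\qquad F_j=\mathbb E[Q^{(j-1)}\mid S_j],\qquad Q^{(j)}=4F_j(I-F_j).$$

All these matrices lie between $O$ and $I$. From $F_j=F_j^2+Q^{(j)}/4$ we obtain

$$Q_S=\sum_{j=1}^t4^{1-j}\,\mathbb E[F_j^2\mid S]+4^{-t}Q^{(t)}.\tag{2.3}$$

Condition on $S_0,\dots,S_{j-1}$, which fixes $Q^{(j-1)}$, and take a set $N\subseteq S_{j-1}$. The expectation of $\mathbf 1_{\{N\subseteq S_j\}}2^{|N\cap S|}$ is a product over the slots. A slot with $a\ge2$ copies in $S_{j-1}$, of which $i$ lie in $N$, contributes the factor

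$$\frac{a-i}a\Big(1+\frac i{a-1}\Big)=1-\frac{i(i-1)}{a(a-1)}\le1.$$

So the probability that $N\subseteq S_j$ and $|N\cap S|>t$ is at most $2^{-t}$.

Let $H_j$ be the sum of those Efron–Stein components of $F_j$ that involve more than $t$ selected copies. By orthogonality, its expected squared Frobenius norm is at most $R2^{-t}$. Since $\|F_j\|\le1$,

$$\mathbb E\|F_j^2-(F_j-H_j)^2\|\le2\sqrt{R2^{-t}}+R2^{-t}\le3R\,2^{-t/2}.$$

The function $\Phi=\sum_j4^{1-j}\mathbb E[(F_j-H_j)^2\mid S]$ has the required form. By (2.3), its expected error is at most $4R2^{-t/2}+4^{-t}$. Some outcome of the deletions does at least as well. □

**Proposition 2.3.** *Let $\nu$ be $t$-positive on $\Omega$, and let a finite group $\mathcal G_i$ act transitively on each $\Omega_i$. For every $Q:\Omega^{t+1}\to\mathcal P_R$ there are a selection $S$, an element $\sigma\in\prod_i\mathcal G_i$ and a convex combination $\overline Q$ of values of $Q$ such that*
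$$\sum_{\omega\in\Omega}\nu(\omega)\,Q_S(\sigma\omega)+5R^2\,2^{-t/2}\|\nu\|_1\,\overline Q\ \succeq\ O.$$

*Proof.* Restrict all matrices to the sum of the ranges of the values of $Q$. Let $\overline Q$ be a convex combination of maximal determinant. After a congruence we may assume $\overline Q=I$. First-order optimality gives $\operatorname{trace}Q\le R$ everywhere, so Lemma 2.2 applies to $Q/R$.

We get $S$ and $\Phi$ with $\mathbb E\|Q_S-\Phi\|\le5R^22^{-t/2}$. For uniform $\sigma$, each point $\sigma\omega$ is uniform on $\Omega$. Hence some $\sigma$ satisfies

$$\Big\|\sum_\omega\nu(\omega)(Q_S-\Phi)(\sigma\omega)\Big\|\le5R^22^{-t/2}\|\nu\|_1 .$$

Finally, $\sum_\omega\nu(\omega)\Phi(\sigma\omega)\succeq O$, because $\sigma$ preserves degrees and $\nu$ is $t$-positive. □

## 3 Approximation Guarantees for Ternary Fractional Quadratic Problems

Both guarantees follow by splitting a feasible matrix into pieces that are cheap to round. Part (a) below is the independent rounding also used in [2]. Part (b) is the Gaussian rounding of [13, 5].

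**Lemma 3.1.** (a) *For all $z\in\mathbb R^n$ we have $z^\top Az\le\tau^*\|z\|_\infty\|z\|_d$.*

(b) *There is $c_n=O(\sqrt{\log n})$ such that for all $Y\in\mathcal P_n$,*
$$A\bullet Y\le\tau^*\,c_n\max_i\sqrt{Y_{ii}}\ \sum_id_i\sqrt{Y_{ii}}.$$

*Proof.* For (a), assume $\|z\|_\infty=1$. Independently set $x_i=\operatorname{sign}z_i$ with probability $|z_i|$, and $x_i=0$ otherwise. As $A$ has zero diagonal,
$$z^\top Az=\mathbb E\,x^\top Ax\le\tau^*\,\mathbb E\sum_id_ix_i^2=\tau^*\|z\|_d.$$

For (b), apply (a) to $\zeta\sim N(0,Y)$. The $L^4$ norm of $\|\zeta\|_\infty$ is $O(\sqrt{\log n})\max_i\sqrt{Y_{ii}}$, and that of $\|\zeta\|_d$ is $O(\sum_id_i\sqrt{Y_{ii}})$. Their product bounds the $L^2$ norm of $\|\zeta\|_\infty\|\zeta\|_d$, and hence its mean. □

**Theorem 3.2.** *We have $\rho(\mathcal K_0,e)=O(n^{1/4}\sqrt{\log n})$. The same bound holds for the doubly nonnegative relaxation.*

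*Proof.* Let $X\in\mathcal K_0$ have diagonal $p$ with $e^\top p=1$, and discard all indices with $p_i=0$. Put $J=\lceil\frac12\log_2n\rceil$ and $H_l=\{i:p_i>2^{-l}\}$. Then $H_0=\emptyset$ and $|H_l|\le2^l$.

Take $\zeta\sim N(0,X+\operatorname{Diag}p)$. For $l\in[0:J]$ let $\zeta^l$ be the conditional expectation of $\zeta$ given its coordinates in $H_l$, and put $\zeta^{J+1}=\zeta$. The covariances $Y^l$ of the increments $\zeta^l-\zeta^{l-1}$ add up to $X+\operatorname{Diag}p$. Thus
$$A\bullet X=\sum_{l=1}^{J+1}A\bullet Y^l.$$

We have $Y^l_{jj}\le2p_j$, and $Y^l_{jj}=0$ for $j\in H_{l-1}$. Therefore $\max_jY^l_{jj}\le2^{2-l}$.

For $l\in[1:J]$ we also have $Y^l_{jj}\le4^lp_j^2$. If $j\in H_l$, this follows from $p_j>2^{-l}$. Otherwise, with $H=H_l$,

$$Y^l_{jj}\le\operatorname{Var}\zeta^l_j=X_{jH}(X_{HH}+\operatorname{Diag}p_H)^{-1}X_{Hj}\le\sum_{i\in H}\frac{X_{ij}^2}{p_i}\le4^lp_j^2.$$

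For the last increment, we use $\sum_j(Y^{J+1}_{jj})^{1/2}\le\sqrt{2n}$. Lemma 3.1(b) now gives

$$A\bullet X\le\tau^*c_n\Big(\sum_{l=1}^J2^{1+l/2}+2^{1-J/2}\sqrt n\Big)=O(n^{1/4}c_n)\,\tau^*.\qquad□$$

For general weights we branch on the denominator. Given $\gamma>0$, let

$$\mathcal K_{d,\gamma}=\Big\{X\in\mathcal K_0:\sum_jd_j|X_{ij}|\le\gamma X_{ii}\le2(\operatorname{Diag}d)\bullet X\ \text{ for all }i\Big\}.$$

This cone contains $xx^\top$ whenever $x$ is ternary and $\gamma/2\le\|x\|_d\le\gamma$. Let $\mathcal K_d$ be the sum of these cones over all $\gamma=2^ld_i$ with $i\in[1:n]$ and $l\in[0:\lceil\log_2n\rceil]$. Considering the largest weight in the support of $x$, we see that $\mathcal K_d$ is a relaxation. Its order is $O(n^3\log n)$.

**Theorem 3.3.** *For all $d>0$ we have $\rho(\mathcal K_d,d)=O((n\log n)^{1/3})$.*

*Proof.* It suffices to treat a nonzero $X\in\mathcal K_{d,\gamma}$, with diagonal $p$. Scale $d$ so that $\gamma=1$, scale $X$ so that $d^\top p=1$, and discard indices with $p_i=0$. Then $p_i\le2$ and $\sum_jd_j|X_{ij}|\le p_i$.

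Put $s=(n\log n)^{1/3}\ge1$. Let $H=\{j:d_j\ge1/s\}$ have complement $L$, and put $D=\operatorname{Diag}p_H$. For $j\in H$ we have $\sum_{i\in H}|X_{ij}|\le sp_j$. Hence $X_{HH}\preceq sD$ by diagonal dominance, and taking a Schur complement gives

$$Y:=X_{LL}-s^{-1}X_{LH}D^{-1}X_{HL}\succeq O.$$

For $j\in H$, let $z_j$ equal $e_j$ on $H$ and $X_{Lj}/(sp_j)$ on $L$. Then $\|z_j\|_\infty=1$ and $\|z_j\|_d\le d_j+1/s\le2d_j$. By Lemma 3.1(a), the matrix $Z=s\sum_{j\in H}p_jz_jz_j^\top$ satisfies $A\bullet Z\le2s\tau^*$.

The difference $X-Z$ is block diagonal, with blocks $X_{HH}-sD$ and $Y$. Testing (1.1) with $e_i\pm e_j$ shows $|A_{ij}|\le\tau^*(d_i+d_j)/2$. So the first block contributes at most
$$\tau^*\sum_{j\in H}d_j\sum_{i\in H}|X_{ij}|\le s\tau^*.$$

For the second block, $Y_{ii}\le p_i\le2$ and $\sum_{i\in L}d_i\sqrt{p_i}\le\sqrt{n/s}$. By Lemma 3.1(b), altogether

$$A\bullet X\le\big(3s+c_n\sqrt{2n/s}\big)\tau^*=O(s)\,\tau^*.\qquad□$$

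**Remark 1.** Both proofs give randomized polynomial-time algorithms with the same guarantees, up to constants. They bound $A\bullet X$ by polynomially many explicit terms $A\bullet Y\le\tau^*c(Y)$, where the costs $c(Y)$ sum to the guarantee $\varrho$. For optimal $X$, some term has $A\bullet Y\ge\tau^*c(Y)/\varrho>0$.

If that term has rank one, round it as in Lemma 3.1(a), using conditional expectations. Otherwise first sample $\zeta\sim N(0,Y)$. The variable
$$\zeta^\top A\zeta-\frac{\tau^*}{2\varrho}\|\zeta\|_\infty\|\zeta\|_d$$
has mean at least $\tau^*c(Y)/(2\varrho)$, and its positive part has $L^2$ norm at most $\tau^*c(Y)$. It is therefore positive with probability at least $1/(4\varrho^2)$.

## 4 Matching Lower Bounds for All Semidefinite Relaxations

The hard instances come from a sparse matrix $C$ with two contrasting properties. The $\ell_1$ norm of $Cw$ controls that of the first block of $w$. Yet $C$ maps certain vectors with a unit entry in that block to vectors whose entries are all tiny.

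**Lemma 4.1.** *There is an absolute constant $c_1\geq 1$ with the following property. For an integer $T\ge1$, put $m=2^{T^2}$ and $\kappa=2^{c_1T}$. Then there are an injective matrix $C$ with $N\le\kappa m$ rows and a matrix $U$ with $m$ columns such that, if $\Pi w$ denotes the first $m$ coordinates of $w$:*

(a) *$\Pi U=I$, and all entries of $CU$ are at most $m^{-1/2}$ in absolute value;*

(b) *all columns of $CC^\top$ have $\ell_1$ norm at most $\kappa$, and $\mathbb E\|U^\top w\|_\infty^2\le\kappa^2$ for standard Gaussian $w$;*

(c) *with $B=\Pi(C^\top C)^{-1}C^\top$ and $P$ the orthogonal projector onto $\ker C^\top$, all $x\in\mathbb R^m$ and $y\in\mathbb R^N$ satisfy*
$$|x^\top By|\le\kappa\big(\|x\|_\infty\|y\|_1+\|x\|_2\|Py\|_2\big).\tag{4.1}$$

*Proof.* Put $D=2^T$. For an absolute integer $\lambda\ge32$, there is a $\lambda D\times D$ matrix $K$ with entries $\pm D^{-1/2}$ such that

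$$\|Kz\|_1\ge\sqrt D\,\|z\|_2\quad\text{for all }z.\tag{4.2}$$

We recall the standard argument. Let $\Sigma$ be a random $\lambda D\times D$ sign matrix, and let $z$ be a unit vector. By the Paley–Zygmund inequality, each entry of $\Sigma z$ has modulus at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|\Sigma z\|_1\ge\lambda D/16$ except with probability $\exp(-\lambda D/128)$.

With probability at least $1/2$ we have $\|\Sigma\|\le c_0\sqrt{\lambda D}$, where $c_0$ is absolute [18, Theorem 4.4.5]. Take a union bound over a net of the sphere with mesh $1/(32c_0)$ and size at most $(1+64c_0)^D$. For large $\lambda$, we obtain a $\Sigma$ with $\|\Sigma z\|_1\ge\lambda D/32$ for all unit vectors $z$. Put $K=\Sigma/\sqrt D$.

For $l\in[0:T]$, let
$$E_l=(\mathbb R^{\lambda D})^{\otimes l}\otimes(\mathbb R^D)^{\otimes(T-l)},$$
so that $\dim E_l=\lambda^lm$. Let $K_l:E_{l-1}\to E_l$ apply $K$ to the $l$-th factor. For $w=(w_0,\dots,w_{T-1})$ with $w_l\in E_l$, and with $w_T:=o$, define

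$$Cw=(K_lw_{l-1}-w_l)_{l\in[1:T]},\qquad Uz=(z,\ K_1z,\ \dots,\ K_{T-1}\cdots K_1z).$$

Then $N\le2\lambda^Tm$ and $CUz=(o,\dots,o,K^{\otimes T}z)$, which gives (a).

The rows and columns of $C$ have $\ell_1$ norm at most $1+\lambda\sqrt D$. The columns of $U$ have squared length at most $\lambda^T$, and $\log m=O(T^2)$. This gives (b) for large $c_1$.

Next suppose that $Kz=a'+a''$. By (4.2), $\sqrt D\|z\|_2\le\|a'\|_1+\sqrt{\lambda D}\|a''\|_2$. Hence $\|z\|_1\le\lambda\|a'\|_1$ or $\|z\|_2\le\lambda\|a''\|_2$.

The map $K_l$ consists of diagonal blocks equal to $K$, and we apply this alternative to each block. So whenever $K_lz=a'+a''$, we can write $z=z'+z''$ with
$$\|z'\|_1\le\lambda\|a'\|_1\qquad\text{and}\qquad\|z''\|_2\le\lambda\|a''\|_2.$$

If $Cw=y'+y''$, use this successively for $l=T,\dots,1$ in the equations $K_lw_{l-1}=w_l+y'_l+y''_l$. We obtain

$$w_0=w_0'+w_0'',\qquad\|w_0'\|_1\le\lambda^T\|y'\|_1,\qquad\|w_0''\|_2\le\lambda^T\sqrt T\,\|y''\|_2 .$$

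In particular, $Cw=o$ forces $w_0=o$ and then $w=o$, so $C$ is injective. Finally, $w=(C^\top C)^{-1}C^\top y$ satisfies $Cw=y-Py$ and $w_0=By$. Taking $y'=y$ and $y''=-Py$ proves (c). □

We now turn (4.1) into a TFQP. Fix an integer $t\ge1$, and put

$$k=2t,\qquad\beta=\frac{\sqrt m}{400\,\kappa^4k^4}.$$

Choose $L\in\{1,\lceil\beta\rceil\}$ and $W=\lceil m/L\rceil$. The variables are $\xi\in\mathbb T^{m\times L}$ and $\eta\in\mathbb T^{N\times W}$, with row means $\bar x=\xi e/L$ and $\bar y=\eta e/W$. The denominator and numerator are

$$g=\frac1{mL}\sum_{i,l}\xi_{il}^2+\frac1W\sum_{j,l}\eta_{jl}^2,\qquad f=f_0+\frac1{mL}\sum_{i,l}\xi_{il}^2+\frac{\kappa^2}W\sum_{j,l}P_{jj}\eta_{jl}^2,$$

where

$$f_0=\bar x^\top B\bar y-\frac Lm\|\bar x\|_2^2-\kappa^2W\|P\bar y\|_2^2.$$

The terms added to $f_0$ cancel its diagonal, so $f$ is a quadratic form with zero diagonal. For $L=1$, all weights are equal.

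Let $\Omega$ be the set of points at which every $\xi_{il}$ is $\pm1$ and every column of $\eta$ is one of the vectors $\pm e_j$. It is a product of $mL$ *sign slots* and $W$ *position slots*.

**Proposition 4.2.** *Suppose that $\beta\ge\kappa$.*

(a) *We have $f\le2\kappa^2g$ at all ternary points. On $\Omega$, we have $g=2$ and $|f|\le6m^2$.*

(b) *There is a $t$-positive $\nu$ on $\Omega$ with $\nu(1)=1$, $\|\nu\|_1\le3$ and $\nu(f)\ge\beta$.*

*Proof.* (a) As $LW\ge m$, we have
$$\kappa\|\bar x\|_2\|P\bar y\|_2\le\frac Lm\|\bar x\|_2^2+\kappa^2W\|P\bar y\|_2^2.$$
So (4.1) gives $f_0\le\kappa\|\bar y\|_1\le\kappa g$. Also $0\le f-f_0\le\kappa^2g$, which proves the first assertion. On $\Omega$, clearly $g=2$, and
$$|f|\le\kappa(1+\sqrt m)+L+\kappa^2W+1+\kappa^2\le6m^2,$$
since $\kappa^2$, $L$ and $W$ are all at most $m$.

(b) For $v=(x,y^+,y^-)\in\mathbb R^{m+2N}$, put $h(v)=e^\top(y^++y^-)$ and $y(v)=y^+-y^-$. Consider the polytope

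$$\mathcal V=\{v:h(v)=1,\ y^\pm\ge o,\ \|x\|_\infty\le1\}.$$

Each $v\in\mathcal V$ defines a product distribution on $\Omega$. The variable $\xi_{il}$ equals $\pm1$ with probability $(h\pm x_i)/2$, and each column of $\eta$ equals $\pm e_j$ with probability $y_j^\pm$.

If $F$ has degree at most $k$, its mean $\widehat F(v)$ is a polynomial of degree at most $k$ on the hyperplane $h=1$. By independence of the slots,

$$\widehat f(v)=x^\top By-\frac{L-1}m\|x\|_2^2-\kappa^2(W-1)\|Py\|_2^2.\tag{4.3}$$

*The random vector.* For standard Gaussian $w$, let
$$G_x=U^\top w,\qquad G_y=m^{-1/2}Cw,\qquad G=(G_x,\ G_y/2,\ -G_y/2).$$
By Lemma 4.1,

$$\mathbb E\,G_x^\top BG_y=m^{-1/2}\operatorname{trace}(\Pi U)=\sqrt m,\tag{4.4}$$

and

$$\mathbb E[(G_y)_j\,G]=\frac1m(\phi_j,\ \psi_j/2,\ -\psi_j/2).\tag{4.5}$$

Here $\phi_j=\sqrt m\,(CU)^\top e_j$ has $\|\phi_j\|_\infty\le1$, and $\psi_j=CC^\top e_j$ has $\|\psi_j\|_1\le\kappa$. With absolute values taken entrywise, define

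$$z_j=|\psi_j|+(2\kappa-\|\psi_j\|_1)e_j,\qquad b_j^\pm=\frac1{4\kappa}\big(\pm2\phi_j,\ z_j\pm\psi_j,\ z_j\mp\psi_j\big)\in\mathcal V,$$

$$h_0=5\kappa k^2,\qquad b_0=h_0\Big(o,\frac e{2N},\frac e{2N}\Big),\qquad\alpha=\frac{2\kappa k^2}m.$$

Let $v$ be given by (2.1), with the $2N$ jump vectors $b_j^\pm$. Then $h=h(v)=h_0+\Gamma$, where $\Gamma$ is a gamma variable of shape $2N\alpha\le4\kappa^2k^2$. Moreover,
$$v/h=u+G/h,$$
where $u\in\mathcal V$ and $h$ are jointly independent of $G$. Both $y(u)$ and $G_y$ lie in the range of $C$.

For $F$ of degree at most $k$, define

$$\mathcal E(F)=\frac{\mathbb E[h^k\widehat F(v/h)]}{\mathbb Eh^k}.$$

Clearly $\mathcal E(1)=1$.

*Positivity.* The forms $h\pm x_i$ are admissible by (ii), because $(G_x)_i$ has variance at most $\kappa^2$.

The forms $\ell=y_j^\pm$ are admissible by (i). Indeed, (4.5) gives
$$\mathbb E[\ell(G)G]=\pm\frac{\kappa}{2m}(b_j^+-b_j^-),$$
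while $\ell(b_j^+),\ell(b_j^-)\ge1/4$ and $k^2\kappa/(2m)=\alpha/4$.

Let $q$ have degree at most $t$ on $\Omega$. Apply the identity $\operatorname{Var}\varphi=\frac12\mathbb E(\varphi(\omega)-\varphi(\omega'))^2$ to each slot of each Efron–Stein component of $q$. This gives

$$\widehat{q^2}(v)=\sum_{|I|\le t}2^{-|I|}\sum_{\omega_I,\omega'_I}\Big(\prod_{i\in I}\Pr\nolimits_v(\omega_i)\Pr\nolimits_v(\omega'_i)\Big)\,q_{I,\omega_I,\omega'_I}(v)^2.$$

Here $q_{I,\omega_I,\omega_I'}$ is obtained from $q$ by taking the difference between the values $\omega_i$ and $\omega_i'$ in each slot $i\in I$, and then averaging over the other slots. Only summands of $q$ involving all of $I$ survive, so its degree in $v$ is at most $t-|I|$.

The identity holds on $\mathcal V$, hence on the whole hyperplane $h=1$. After homogenizing, each term is a positive multiple of a product of $2|I|$ admissible forms and the square of a polynomial of degree at most $t-|I|$. Lemma 2.1 gives $\mathcal E(q^2)\ge0$.

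*Value.* By (4.1), (4.3) and (4.4), averaging over $G$ alone yields

$$\mathbb E_G\,\widehat f(u+G/h)\ge\frac{\sqrt m}{h^2}-\kappa-2(L-1).$$

Integration by parts for the gamma density shows that, for $0\le j<k$,

$$\mathbb Eh^{j+1}=(h_0+2N\alpha)\,\mathbb Eh^j+j\,\mathbb E[\Gamma h^{j-1}]\le10\kappa^2k^2\,\mathbb Eh^j.$$

Thus $\mathbb Eh^{k-2}/\mathbb Eh^k\ge(10\kappa^2k^2)^{-2}$, and
$$\mathcal E(f)\ge4\beta-\kappa-2(L-1)\ge\beta.$$

*Norm.* Equip the polynomials of degree at most $k$ on the hyperplane with the maximum norm on $\mathcal V$. Markov's inequality states that $|\varphi'(0)|\le2k^2\max_{[0,1]}|\varphi|$ for univariate $\varphi$ of degree at most $k$. Applied to segments in $\mathcal V$, it shows that differentiation along any direction in $\mathcal V-\mathcal V$ has operator norm at most $4k^2$.

This set of directions contains $(x,y/2,-y/2)$ whenever $\|x\|_\infty\le1$ and $\|y\|_1\le1$. By (4.5), the operator $\Delta=\mathbb E\,\partial_G^2$ can be written as

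$$\Delta=\mathbb E\,\partial^2_{(G_x,o,o)}+\frac1m\sum_{j=1}^N\partial_{(o,\,e_j/2,\,-e_j/2)}\,\partial_{(2\phi_j,\,\psi_j/2,\,-\psi_j/2)}.$$

Its norm is therefore at most
$$16k^4\big(\kappa^2+2\kappa N/m\big)\le48\kappa^2k^4<2h_0^2.$$

Since $\mathbb E_G\,\widehat F(u+G/h)=\big(\exp(\Delta/(2h^2))\widehat F\big)(u)$, we conclude that $|\mathcal E(F)|\le3\max_\Omega|F|$. The Hahn–Banach theorem extends $\mathcal E$ to all functions on $\Omega$ with the same norm, and this extension is the required $\nu$. □

It remains to place this instance where a given relaxation cannot recognize it.

**Theorem 4.3.** *There is an absolute constant $c$ such that the following holds for all $n\ge2$ and $R\ge1$, with*
$$\Theta=\exp\big(c\sqrt{\log n}\big)\log^7(2R).$$

(a) *Every semidefinite relaxation $\mathcal K\subseteq\mathcal M_n$ of order at most $R$ has $\rho(\mathcal K,e)\ge n^{1/4}/\Theta$.*

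(b) *There is a weight vector $d$ with at most two distinct entries such that every semidefinite relaxation $\mathcal K\subseteq\mathcal M_n$ of order at most $R$ has $\rho(\mathcal K,d)\ge n^{1/3}/\Theta$.*

*Proof.* Put $t=\lceil4\log_2(Rn)\rceil+16$, so that
$$\varepsilon:=15R^22^{-t/2}\le\frac1{12n^2}.$$
Consider the instance above, with $n_0=mL+NW$ variables. Assume for the moment that $\beta\ge\kappa$ and $(t+1)n_0\le n$.

Use $(t+1)n_0$ of the $n$ coordinates for $t+1$ copies of every slot, with the weights of the original variables. Give the remaining coordinates weight $1/W$. This defines $d$. Filling up with zeros identifies $\Omega^{t+1}$ with a set of ternary vectors, each with denominator $2(t+1)$.

Let $\mathcal K=\pi(\mathcal P_R\cap\mathcal L)$. For each $x\in\Omega^{t+1}$, choose $Q(x)\in\mathcal P_R\cap\mathcal L$ with $\pi(Q(x))=xx^\top$.

Sign changes act transitively on each sign slot, and signed permutation matrices act transitively on each position slot. Apply Proposition 2.3 with these groups and with $\nu$ from Proposition 4.2. We obtain $S$, $\sigma$ and $\overline Q$ such that

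$$Z=\sum_\omega\nu(\omega)Q_S(\sigma\omega)+\varepsilon\overline Q\succeq O.$$

Being a linear combination of the matrices $Q(x)$, the matrix $Z$ lies in $\mathcal L$. Hence $X=\pi(Z)\in\mathcal K$.

Define $A$ by $x^\top Ax=f(\sigma^{-1}x_S)$, where $x_S$ collects the coordinates of the selected copies. The map $\sigma$ is a signed permutation of coordinates which preserves weights. So $A$ has zero diagonal, and $\tau^*\le2\kappa^2$ by Proposition 4.2(a). On the other hand,

$$A\bullet X\ge\nu(f)-6\varepsilon m^2\ge\beta/2,\qquad(\operatorname{Diag}d)\bullet X=2(t+1)(1+\varepsilon)\le4(t+1).$$

Consequently,

$$\rho(\mathcal K,d)\ge\frac\beta{16\kappa^2(t+1)}\ge\frac{\sqrt m}{2^{O(T)}\,t^5}.\tag{4.6}$$

If $\beta<\kappa$, the bound (4.6) holds trivially for every $d$, because $\rho\ge1$.

For (a), take $L=1$. Then all weights equal $1/m$, which gives the same ratio as $d=e$, and $n_0\le2\kappa m^2$.

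For (b), take $L=\lceil\beta\rceil$. When $\beta\ge\kappa$, we have $L\le\sqrt m$ and $W\le2m/\beta$, so $n_0\le801\kappa^5k^4m^{3/2}$.

In each case, choose the largest $T\ge1$ for which $t+1$ times the stated bound on $n_0$ is at most $n$. If there is no such $T$, then $n=O(t^5)$ and the assertion is trivial.

Otherwise $T\le\sqrt{\log_2n}$, and increasing $T$ by one multiplies the bound by $2^{O(T)}$. By maximality,
$$\sqrt m\ge(n/t)^{1/4}\,2^{-O(T)}\ \text{ in case (a)},\qquad \sqrt m\ge(n/t^5)^{1/3}\,2^{-O(T)}\ \text{ in case (b)}.$$
Insert these into (4.6). The resulting power of $t$ in the denominator is less than $7$, and $t=O(\log(2R)\log n)$. This proves both assertions. □

Combining Theorems 3.2, 3.3 and 4.3 with Section 1.2, we arrive at the following statement.

**Corollary 4.4.** *Among semidefinite relaxations of order $\exp(n^{o(1)})$ that do not depend on $A$, the best worst-case ratio for (1.1) is $n^{1/4+o(1)}$ for equal weights and $n^{1/3+o(1)}$ for worst-case weights.*

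*For equal weights, level $r\ge0$ of Parrilo's hierarchy, applied to the copositive relaxation of [1], has a worst-case ratio between*
$$\frac{n^{1/4}}{(r+1)^7\exp(O(\sqrt{\log n}))}\qquad\text{and}\qquad O\big(n^{1/4}\sqrt{\log n}\big).$$

## 5 Conclusions

For ternary fractional quadratic problems with zero-diagonal numerator, the optimal worst-case exponent is reached by very simple relaxations. For equal weights the doubly nonnegative cone suffices, and for general weights one adds a branching step on the denominator. Higher copositive levels, additional cuts and other lifted formulations cannot improve the exponent, as long as they are chosen independently of $A$ and have total order $\exp(n^{o(1)})$.

This does not exclude gains on particular instances, and Theorem 4.3 is not a computational hardness result. Its instances have entries of both signs and of different magnitudes. Whether cuts derived from $A$, or methods of another kind, can achieve smaller exponents in polynomial time is not settled here.
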